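# Verification of Initial-State Opacity for Small-Gain Networks of Switched Systems: Two Sharp Precision Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional methods build a finite abstraction of a network one subsystem at a time, but opacity is then checked on the exponentially large product. We determine the precision at which this cost becomes unavoidable. We consider networks of discrete-time switched systems with hidden switching and a product secret set. The subsystems have bounded size and satisfy incremental stability and small-gain conditions with uniform linear gains. Let $c$ bound the change that internal inputs can cause in the measured output of a subsystem. The task is to distinguish opacity level at most $a$ from opacity level at least $b$. It is solvable in linear time if $b-a>2c$. In the worst case it is PSPACE-complete if $c<b-a\le 2c$, and EXPSPACE-complete if $b-a\le c$. The lower bounds hold for cascades of switched affine subsystems from a fixed finite library, with dwell time one and arbitrarily strong contraction. For an observation horizon given in unary, the same thresholds separate linear time, coNP-completeness and $\Pi_2^p$-completeness. For affine cascades and rings with one repeated subsystem, $2c$ is also the threshold for deciding the problem for all network sizes at once.

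## 1. Introduction

Approximate initial-state opacity requires that an intruder with limited measurement precision can never be certain that a system started in a secret state [2]. The critical precision is the *opacity level* of the system. It is expensive to compute, because every run from a secret state must be matched by some run from a non-secret state.

Liu, Swikir and Zamani [1] study this property for networks of switched systems. Under incremental stability and a small-gain condition, they interconnect local finite abstractions to obtain an opacity-preserving abstraction of any prescribed precision. The construction is local, but the final opacity check is not. For $N$ subsystems it works with subsets of a state set of size $2^{\Theta(N)}$.

This leaves open whether stability and weak coupling make the verification itself scalable. We show that the answer is governed by the ratio between the requested precision and one local quantity.

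### 1.1. Related Works

Yin, Zamani and Liu [2] introduced approximate opacity and a subset construction that verifies it for finite systems. Compositional abstractions are developed in [1, 3], and modular barrier certificates in [4]; see [5] for a survey. The abstractions are checked after composition. The certificates avoid that step, but they are only sufficient conditions.

The closest complexity result is due to Masopust and Yin [6]. They prove that opacity of modular discrete event systems is EXPSPACE-complete, and PSPACE-complete if all shared events are observable. Their modules synchronize exactly, so coupling strength, stability and measurement precision play no role there.

We borrow from [6] the idea of exploring a product of local observers on the fly. Like [6], we use the error-guessing automata of Meyer and Stockmeyer [7]. Using the size of a network as a tape bound goes back to Apt and Kozen [8], and central estimates are standard in set-membership estimation [9]. To our knowledge, the thresholds below and the networks attaining them are new.

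### 1.2. Contributions

Let $c$ bound the *cross-talk*, that is, the largest change in the external output of a subsystem that its internal input can cause. We study the problem of distinguishing opacity level at most $a$ from opacity level at least $b$. For subsystems of bounded size satisfying the hypotheses of [1] with uniform linear gains (Definition 4), the worst-case complexity is as follows.

| Gap | Unbounded horizon | Horizon in unary | All network sizes |
|---|---|---|---|
| $b-a>2c$ | linear time | linear time | decidable |
| $c<b-a\le 2c$ | PSPACE-complete | coNP-complete | undecidable |
| $0<b-a\le c$ | EXPSPACE-complete | $\Pi_2^p$-complete | undecidable |

The table holds for all rational $a\ge0$, $b>a$ and $c>0$. Its last column concerns cascades and rings of switched affine subsystems in which one subsystem is repeated arbitrarily often. If the number of subsystems having a non-secret initial state is bounded, the second row becomes the first, and the third row is unchanged.

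There are two thresholds because opacity compares two runs. Ignoring the interconnection in the matching run costs $c$ in the gap and removes the global subset construction. Ignoring it in the secret run costs another $c$ and removes the product. We show that neither loss can be reduced.

For affine subsystems with box input sets, the linear-time test freezes each internal input at its centre and takes the smallest local opacity level. Its error is at most $c$. No polynomial-time algorithm has a smaller worst-case error unless $\mathrm P=\mathrm{PSPACE}$. Unconditionally, no polynomial-space algorithm has worst-case error below $c/2$.

### 1.3. Organization

Section 2 fixes the model. Section 3 gives two compositional estimates of the opacity level, and Section 4 turns them into algorithms. Section 5 proves the matching lower bounds. Section 6 revisits the example of [1], and Section 7 concludes.

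## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the infinity norm, and $\|y\|_T=\max_{0\le t\le T}\|y(t)\|$ for a signal $y$. An $\eta$-net of a set is a finite subset that comes within $\eta$ of each of its points. For complexity classes, their standard complete problems, Savitch's theorem and the space hierarchy theorem, see [10].

### 2.2. Networks of Discrete-Time Switched Systems

**Definition 1.** A network consists of subsystems $\Sigma_1,\dots,\Sigma_N$ of the form

$$
x_i(t+1)=f_{i,p_i(t)}\big(x_i(t),w_i(t)\big),\qquad y_i(t)=h_i(x_i(t)),\qquad w_i(t)=\big(h_{ji}(x_j(t))\big)_{j\in\mathcal N_i}.
$$

Here $\mathcal N_i$ is the set of in-neighbours of $i$, $X_i$ is the state set, and $W_i=\prod_{j\in\mathcal N_i}W_{ij}$ is the internal input set. The maps have types $f_{i,p}:X_i\times W_i\to X_i$ and $h_{ji}:X_j\to W_{ij}$. The switching signals $p_i$ take values in finite mode sets. They are chosen independently, subject to a dwell time $k_d\ge1$.

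The initial states of each subsystem are divided into *secret* and *non-secret* ones. An initial state of the network is any tuple of local initial states. As in [1], it is secret if all its components are secret.

We call $i$ a *holder* if $\Sigma_i$ has a non-secret initial state. We assume that every subsystem has a secret initial state and that some holder exists. A *cascade* is a network whose graph is a directed path. A subsystem is *affine* if all its maps are affine.

A *local scenario* $s_i=(x_i(0),p_i)$ consists of an initial state and an admissible switching signal. We write $y_i[s_i,w]$ for the output of the isolated subsystem under an input signal $w$ with values in $W_i$. A *scenario* $s=(s_1,\dots,s_N)$ determines a run of the network, with outputs $y_i[s]$. Scenarios are secret or non-secret according to their initial states.

### 2.3. Approximate Initial-State Opacity

The intruder observes all the external outputs $y_i$, but not the switching signals.

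**Definition 2.** The opacity level over the horizon $T$ is

$$
\delta_T=\sup_{s\ \text{secret}}\ \inf_{s'\ \text{non-secret}}\ \max_i\big\|y_i[s]-y_i[s']\big\|_T ,
$$

and $\delta_\infty=\sup_T\delta_T$.

The network is $\delta$-approximately initial-state opaque in the sense of [1, 2] for every $\delta>\delta_\infty$, and for no $\delta<\delta_\infty$.

**Definition 3.** Fix rationals $0\le a<b$. The problem $\mathrm{Op}(a,b)$ takes a network as input. The answer must be *yes* if $\delta_\infty\le a$ and *no* if $\delta_\infty\ge b$, and is otherwise unrestricted. The problem $\mathrm{Op}^{\rm fin}(a,b)$ is the same with $\delta_T$ in place of $\delta_\infty$, where $T$ is part of the input and is written in unary.

### 2.4. Uniform Classes of Networks

As in [1], a switching signal is accompanied by a counter $l\in\{0,\dots,k_d-1\}$. It records the time since the last switch, capped at $k_d-1$.

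**Definition 4.** A class of networks is *uniform* if there are constants $C\ge1$ and $\lambda\in(0,1)$, common to the class, with the following properties.

1. All dimensions, numbers of modes, in-degrees and dwell times are at most $C$. All points of $X_i$ and $W_i$ have norm at most $C$.
2. There are functions $V_i^{p,l}:X_i\times X_i\to\mathbb R_{\ge0}$, vanishing on the diagonal, such that

$$
\|h_i(x)-h_i(x')\|\le C\,V_i^{p,l}(x,x'),\qquad \|h_{ij}(x)-h_{ij}(x')\|\le V_i^{p,l}(x,x'), \tag{1}
$$

$$
V_i^{p,l}(x,x'')\le V_i^{p,l}(x,x')+C\|x'-x''\|, \tag{2}
$$

and, for every admissible step $(p,l)\to(p^+,l^+)$,

$$
V_i^{p^+,l^+}\big(f_{i,p}(x,w),f_{i,p}(x',w')\big)\le\lambda\max\big\{V_i^{p,l}(x,x'),\ \|w-w'\|\big\}. \tag{3}
$$

For statements about running time, we also require that the finite tables in Lemma 9 can be produced in bounded time per subsystem, for each fixed precision. This is automatic when the subsystems come from a finite library.

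**Remark 5.** Conditions (1)–(3) are a normalized form of the hypotheses of [1, Section 5] with linear comparison functions. Those hypotheses give $\mathcal V_i^+\le\kappa_i\mathcal V_i+\rho_i\|w-w'\|$, where $\mathcal V_j/\alpha_j$ bounds the output differences of subsystem $j$. The small-gain condition provides weights $\sigma_i>0$ and a number $\theta<1$ with

$$
\rho_i\sigma_j/\alpha_j\le\theta(1-\kappa_i)\sigma_i\qquad(j\in\mathcal N_i).
$$

Put $V_i=\mathcal V_i/\sigma_i$ and multiply the internal outputs of $j$ by $\alpha_j/\sigma_j$. Then (3) holds with $\lambda=\max_i(\kappa_i+\theta(1-\kappa_i))$. Definition 4 adds that the constants do not depend on the network.

## 3. Compositional Estimates of the Opacity Level

This section needs no stability assumption and no restriction on the graph.

**Definition 6.** A network has *cross-talk at most* $c$ if

$$
\big\|y_i[s_i,w](t)-y_i[s_i,w'](t)\big\|\le c
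$$

for all $i$, $t$, local scenarios $s_i$, and input signals $w,w'$. The *central output* $m_i[s_i](t)$ is the centre of the smallest closed box containing $y_i[s_i,w](t)$ for all $w$.

In a uniform class, (1) and (3) give cross-talk at most $C\lambda\max_i\operatorname{diam}W_i$. Since we use the infinity norm, every scenario satisfies

$$
\big\|y_i[s]-m_i[s_i]\big\|_T\le c/2. \tag{4}
$$

For a holder $i$ and a signal $y$, put

$$
d_{i,T}(y)=\inf_{s_i'\ \text{non-secret}}\big\|y-m_i[s_i']\big\|_T .
$$

With minima taken over holders, define

$$
L_T=\min_i\ \sup_{s_i\ \text{secret}}d_{i,T}\big(m_i[s_i]\big),\qquad
M_T=\sup_{s\ \text{secret}}\ \min_i\ d_{i,T}\big(y_i[s]\big).
$$

Both are nondecreasing in $T$, and we denote their limits by $L_\infty$ and $M_\infty$. The number $L_T$ involves isolated subsystems only. The number $M_T$ uses the interconnection in the secret run only.

**Theorem 7.** If the cross-talk is at most $c$, then for every $T\le\infty$,

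$$
\big|\delta_T-\max\{M_T,c/2\}\big|\le c/2,\qquad |\delta_T-L_T|\le c .
$$

*Proof.* It suffices to treat finite $T$. Fix a secret scenario $s$. Let $E(s)$ be the infimum in Definition 2, and let $\mu(s)=\min_i d_{i,T}(y_i[s])$.

Every non-secret scenario $s'$ has a non-secret component $s_i'$. Applying (4) to this component gives $E(s)\ge\mu(s)-c/2$. Also $E(s)\ge0$.

Conversely, replace one component $s_i$ by a non-secret $s_i'$ and keep the others. Every subsystem $j\ne i$ keeps its local scenario, so its output changes by at most $c$. By (4), the new output of subsystem $i$ is within $c/2$ of $m_i[s_i']$. Hence $E(s)\le\max\{\mu(s)+c/2,\,c\}$.

These bounds say that $|E(s)-\max\{\mu(s),c/2\}|\le c/2$. Taking the supremum over $s$ proves the first inequality.

The secret scenarios form a product set, so

$$
L_T=\sup_{s\ \text{secret}}\ \min_i\ d_{i,T}(m_i[s_i]).
$$

Each $d_{i,T}$ is 1-Lipschitz, and (4) gives $|M_T-L_T|\le c/2$. Since $L_T\ge0$, also $|\max\{M_T,c/2\}-L_T|\le c/2$. The second inequality follows. ∎

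**Remark 8.** If $\Sigma_i$ is affine and $W_i$ is a box, then $y_i[s_i,w](t)$ is affine in $w$. The central output is then the output obtained by freezing $w$ at the centre of $W_i$.

The proof of Theorem 7 uses only the product structure of the scenarios. It therefore also applies after grouping subsystems into blocks, with $c$ bounding the effect of the links that enter a block.

## 4. Verification via Local Finite Abstractions

### 4.1. Construction of Local Finite Abstractions

The next lemma is a deterministic version of the construction in [1].

**Lemma 9.** Consider a uniform class and $\varepsilon>0$. Every subsystem can be replaced by a finite one, of size bounded in terms of $C,\lambda,\varepsilon$, so that $\delta_T$, $L_T$ and $M_T$ change by at most $2\varepsilon$ for all $T\le\infty$.

*Proof.* Take $\eta$-nets of the secret and non-secret initial sets, an $\eta$-net of $X_i$ containing both, and an $\eta$-net of $W_i$. Let $\pi_X,\pi_W$ be nearest-point maps onto the last two nets. Define

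$$
\hat x^+=\pi_X f_{i,p}(\hat x,\pi_W w),
$$

and round the external outputs to a rational grid with error at most $\eta$.

Compare an original and a quantized run of the network, with the same switching signals and with initial states within $\eta$. Put $e=(C+1)\eta/(1-\lambda)$. Initially all $V_i\le C\eta\le e$. If all $V_i\le e$ at some time, then the input of each original subsystem is within $e+\eta$ of the quantized input. By (2) and (3), at the next time

$$
V_i\le\lambda(e+\eta)+C\eta\le e .
$$

So the external outputs always differ by at most $Ce+\eta$, which is at most $\varepsilon$ for small $\eta$.

The same induction applies to an isolated subsystem and its quantization under a common input signal. Hence the central outputs also differ by at most $\varepsilon$. Every local scenario has a quantized counterpart of the same secrecy, and conversely. The claim follows. ∎

### 4.2. Complexity Upper Bounds

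**Theorem 10.** Consider a uniform class with cross-talk at most $c$.

1. If $b-a>2c$, then $\mathrm{Op}(a,b)$ and $\mathrm{Op}^{\rm fin}(a,b)$ are solvable in linear time.
2. If $b-a>c$, they are in PSPACE and coNP, respectively. If in addition the number of holders is bounded, both are solvable in linear time.
3. If $b>a$, they are in EXPSPACE and $\Pi_2^p$, respectively.

*Proof.* Put $\theta=(a+b)/2$. By Theorem 7, it suffices to compare $\theta$ with $L_T$ in case 1, with $M_T$ in case 2, and with $\delta_T$ in case 3. In case 2 we use $\theta>c/2$. Whenever $\delta_T\le a$ or $\delta_T\ge b$, the comparison has a fixed positive margin. By Lemma 9 we may therefore make it on finite subsystems of bounded size.

The central output of a finite subsystem is generated by a finite *central automaton*. Its state consists of the mode, the dwell-time counter, and the set of states reachable under all inputs for the local scenario so far.

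For a holder $i$, define a *tracker* that reads a signal $y$. It stores the set of states of the central automaton reachable from non-secret initial states along paths whose outputs have stayed within $\theta$ of $y$. Then $d_{i,T}(y)>\theta$ exactly when this set is empty at time $T$. An empty set stays empty. The tracker is deterministic, and its size is bounded independently of $N$.

*Case 1.* We have $L_T>\theta$ exactly when, for every holder, some secret path of its central automaton empties its tracker by time $T$. This is one reachability problem of bounded size per holder.

*Case 2.* We have $M_T>\theta$ exactly when some secret run of the network empties all trackers by time $T$. A joint state of the network and the trackers takes $O(N)$ bits. Guessing the run step by step and applying Savitch's theorem gives PSPACE. For unary $T$, the run is a polynomial-size witness for the answer *no*.

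Suppose now that the number of holders is bounded. Before quantizing, discard every subsystem that has no directed path of length at most $R$ to a holder. Put a constant signal on each link cut in this way. Compare the original and truncated networks under the same local scenarios. By (1), (3) and induction on time, a subsystem at distance $k\le R$ from the set of holders satisfies

$$
V_i\le 2C\lambda^{R+1-k}.
$$

Indeed, its inputs differ by at most $2C$ if $k=R$, and by at most $2C\lambda^{R-k}$ otherwise. So truncation changes $M_T$ by at most $2C^2\lambda^{R+1}$. A constant $R$ suffices, and the truncated network has bounded size.

*Case 3.* Use one tracker for the entire network, as in [2]. It stores the states reachable by non-secret runs that have stayed within $\theta$ of the secret run. This takes $2^{O(N)}$ bits, and Savitch's theorem gives EXPSPACE. For unary $T$, the statement $\delta_T\le\theta$ has the form $\forall s\,\exists s'$ over scenarios of polynomial size, followed by a polynomial-time test. ∎

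Our lower bounds will use cascades. On such graphs, hardness requires the switching to be hidden.

**Proposition 11.** Modify Definition 2 by requiring $s'$ to use the switching signals of $s$. For a uniform class whose graphs have bounded treewidth, both problems are then solvable in linear time for all $b>a$.

*Proof.* By (1)–(3), two runs with the same switching signals have outputs within $2C^3\lambda^t$ at time $t$. Up to an arbitrarily small error, we may therefore cap the horizon at a constant and quantize as in Lemma 9.

A run is now a labelling of the vertices by a fixed finite alphabet, subject to constraints between each vertex and its in-neighbours. The comparison with $(a+b)/2$ is a fixed monadic second-order sentence about the graph labelled by the local tables. Every such sentence can be evaluated in linear time on graphs of bounded treewidth [11, 12]. ∎

## 5. Construction of Hard Networks

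Fix rationals $a\ge0$, $c>0$ and $\lambda\in(0,1)$. We construct two families of cascades with cross-talk at most $c$. In the first, the opacity level is either at most $a$ or at least $a+c$. In the second, it is either at most $a$ or at least $a+2c$.

### 5.1. Queue Machines

A *queue machine* $\mathcal A$ has a finite state set with initial state $q_0$, a queue alphabet $\Gamma$, a finite set of letters $\Lambda\subset\mathbb N$, and a set of transitions $(q,\ell,\sigma,q',\sigma')$. Such a transition goes from $q$ to $q'$, reads the letter $\ell$, removes $\sigma$ from the front of the queue, and appends $\sigma'$. The machine may be nondeterministic and may block.

The initial queue is a word $u\in\Gamma^n$ with $n\ge1$, so the queue always has length $n$. The alphabet $\Gamma$ contains a blank and a symbol $\star$ that does not occur in $u$. We use two properties:

- $\mathrm{Univ}(u,T)$: every word in $\Lambda^T$ is read by some computation.
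- $\mathrm{Reach}(u,T)$: some computation of length at most $T$ appends $\star$.

The following lemma collects standard simulations.

**Lemma 12.** For each of items 1–4 there is a fixed queue machine with the stated property.

1. Given $u$, deciding whether $\mathrm{Reach}(u,T)$ holds for some $T$ is PSPACE-hard.
2. Given $u$ and unary $T$, deciding $\mathrm{Reach}(u,T)$ is NP-hard.
3. Given $u$ and unary $T$, deciding $\mathrm{Univ}(u,T)$ is $\Pi_2^p$-hard.
4. Given $u$, deciding whether $\mathrm{Univ}(u,T)$ holds for all $T$ is EXPSPACE-hard.

Moreover, from any deterministic Turing machine one can compute a queue machine with the following behaviour on all-blank words $u$. If the Turing machine does not halt on empty input, then Univ holds and Reach fails for all such $u$ and all $T$. If it halts, then Reach holds and Univ fails for some such $u$ and some $T$.

*Proof.* Call $n$ consecutive steps a *lap*. A marker in the queue lets the machine recognize the start of a lap. One lap can simulate one step of a deterministic Turing machine whose configuration is stored in the queue. Each new symbol depends on three adjacent old symbols. The machine guesses the one it has not yet seen, and blocks at the next step if the guess was wrong. Letters are ignored unless stated otherwise.

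*Item 1.* Simulate a linear-space machine for a PSPACE-complete language, and append $\star$ on acceptance.

*Item 2.* Let $u$ contain a Boolean formula and work space. Guess an assignment in the first lap, evaluate the formula, and append $\star$ if it is true. Choose $T$ larger than the polynomial running time.

*Item 3.* Let $u$ encode $\forall\xi\,\exists\zeta\,\psi(\xi,\zeta)$. In the first lap, take $\xi$ from the letters and guess $\zeta$. Then evaluate $\psi$. Run forever if it is true, and block otherwise. Choose $T$ as in item 2.

*Item 4.* We follow [7]. By padding, there is a deterministic Turing machine for an EXPSPACE-complete language whose configurations on inputs of length $k$ fit, with a leading separator, in blocks of length $H=2^k$. Let $\omega$ be the concatenation of its configurations, repeating a halting configuration forever. The input determines $\omega_0,\dots,\omega_H$, and for a fixed map $F$,

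$$
\omega_{j+H}=F(\omega_{j-1},\omega_j,\omega_{j+1})\qquad(j\ge1).
$$

The queue machine uses the first letter of each lap and searches for an error in this sequence. Its queue holds the input, a pointer into the input, and a $k$-bit counter. One lap can advance both the pointer and the counter. The machine chooses one of two searches:

- It compares the first $H+1$ letters with $\omega_0,\dots,\omega_H$.
- It waits for an arbitrary time and memorizes three consecutive letters. It then compares their image under $F$ with the letter $H$ places after the middle one.

Once it finds an error, it reads everything forever. It blocks on a letter containing the accepting state, unless it has found an error at or before that letter.

If the input is accepted, no error can be found in $\omega$, so some prefix of $\omega$ cannot be read. If the input is not accepted, every prefix of $\omega$ can be read by waiting. Every other sequence can be read by catching its first deviation from $\omega$.

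For the last statement, write the marker in the first step and simulate the given Turing machine. If space runs out, run forever without appending $\star$. If the Turing machine halts, append $\star$ and block. ∎

### 5.2. Cascades of Switched Affine Subsystems

A queue contains a feedback loop. We remove it by letting the first subsystem guess the appended symbols and send them down two tracks of different speeds.

Given $\mathcal A$ and $u\in\Gamma^n$, arrange $n+2$ *cells* in a line: a head, $n$ relays, and a tail. Each cell has a finite memory. A message sent at time $t$ is received by the next cell at time $t+1$. Messages are pairs in $(\Gamma\cup\{\bot\})\times\Gamma$, whose components we call *fast* and *slow*.

A *move* of a cell specifies an expected memory value, an expected message, a letter, a new memory value, and a sent message. The moves are as follows.

- The head has one memory value and no input. It sends $(\gamma,\gamma)$ for any $\gamma\in\Gamma$.
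- A relay with memory $r\in\Gamma$ that receives $(\gamma,\sigma)$ sends $(\gamma,r)$ and stores $\sigma$.
- The tail stores a state of $\mathcal A$, initially $q_0$. On a message with fast component $\bot$, it keeps its state and uses any letter. On $(\sigma',\sigma)\in\Gamma^2$, it performs a transition that removes $\sigma$ and appends $\sigma'$.

The head and the relays always use the letter $0$. The tail sends a dummy message.

Initially the head and each relay have a pending message with fast component $\bot$. The slow components of these messages and the relay memories form $2n+1$ slots. Fill them, in their order of arrival at the tail, with $n+1$ blanks followed by $u$. Put $D=n+1$. An execution is *faithful* if all expected memory values and messages are the actual ones.

**Lemma 13.** In a faithful execution of length $D+T$, the tail waits for $D$ steps and then performs a computation of $\mathcal A$ on $u$ of length $T$. Every such computation arises in this way, with arbitrary letters during the wait.

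*Proof.* Let the head choose $\gamma_0,\gamma_1,\dots$. Each relay delays the fast track by one step and the slow track by two. The tail therefore receives fast component $\bot$ before time $D$. At time $D+t$ it receives fast component $\gamma_t$, together with the symbol of index $t$ in $u\gamma_0\gamma_1\cdots$, counting from $0$. This is the queue rule. Conversely, given a computation, let the head choose the symbols that it appends. ∎

We next realize a cell as a switched subsystem. Each mode $p$ specifies an expected memory value $r_p$, an expected message $v_p$, new values $r_p',v_p'$, and an affine function $\varphi_p:[0,1]^2\to\mathbb R_{\ge0}$.

The state $(e,g,z)$ lies in a unit cube. The coordinates of $e$ are indexed by memory values, those of $g$ by messages, and $z$ is scalar. The internal output is $g$, and the input $w$ ranges over the corresponding unit cube. Writing $\mathbf e_r$ for a unit vector, set

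$$
e^+=\mathbf e_{r_p'},\qquad g^+=\mathbf e_{v_p'},\qquad z^+=K^{-1}\varphi_p(\alpha,\beta),\qquad y=Kz, \tag{5}
$$

where $\alpha=e[r_p]$ and $\beta=w[v_p]$. For the head, set $\beta=1$. The dwell time is one.

Initial states have unit vectors $e,g$ and $z=0$. Along any run of the network, $\alpha,\beta\in\{0,1\}$ therefore indicate whether the expected memory value and message are correct. We call these the *memory test* and the *link test*. Every mode is available at every time, and a failed test affects only the next output.

In all our modes, the coefficient of $\beta$ in $\varphi_p$ has absolute value at most $c$. Since $e$ and $g$ do not depend on $w$, the cross-talk is at most $c$. For large $K$, the map (5) preserves the cube and is $\lambda$-Lipschitz. So (1)–(3) hold with $V(x,x')=\|x-x'\|$ and $C\ge\max\{K,1\}$.

Finally, put $B=2(a+2c)$. Along runs, every output will be $B$ times an integer, plus a remainder in $[0,a+2c]$. Consequently,

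$$
\text{two outputs at distance less than } a+2c \text{ have the same integer.} \tag{6}
$$

### 5.3. Networks with Gap $c$

**Proposition 14.** From $\mathcal A$ and $u$ one can construct a cascade of the form (5), whose only holder is the tail, such that for every $T$:

- if $\mathrm{Univ}(u,T)$ holds, then $\delta_{D+T}\le a$;
- otherwise, $\delta_{D+T}\ge a+c$.

*Proof.* Add a memory value and a message, both called *asleep*. A cell has an *awake* mode for each of its moves. For each of its letters, it also has an *asleep* mode, which expects, stores and sends only the value asleep. A mode with letter $\ell$ has

$$
\varphi(\alpha,\beta)=B(2\ell+\alpha)+c(1-\beta)+\begin{cases}a&\text{if it is awake},\\0&\text{if it is asleep}.\end{cases}
$$

Give each mode three further variants, in which $\alpha$, $\beta$, or both are replaced by $0$ in this formula. We call the values that enter the formula the *reported* values. A reported $1$ implies that the test passed. A cell that passes both tests can report any values.

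Each cell has two initial states: the awake one described in Section 5.2, and one whose memory and pending message are asleep. All are secret, except for the awake initial state of the tail.

Suppose $\mathrm{Univ}(u,T)$ holds, and take any secret run. By Lemma 13, there is a faithful execution of length $D+T$ with the same letters. Start all cells awake and follow this execution, choosing variants that reproduce the reported values of the secret run. The resulting run is non-secret, and every output difference is $0$ or $a$.

Suppose instead that some word of length $T$ cannot be read. Consider the secret run in which all cells sleep, all reported values are $1$, and the tail spells this word from time $D$ on. Assume that a non-secret run stays at distance less than $a+c$ through time $D+T$.

By (6), this run uses the same letters and passes all memory tests. So every cell that starts awake stays awake. An awake cell that reports $\beta=0$ has remainder $a+c$, whereas the secret run has remainder $0$. Hence awake cells pass all their link tests. In particular, the predecessor of an awake cell starts awake.

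The tail starts awake because the run is non-secret. Thus all cells are awake, and the execution is faithful. By Lemma 13 the word can be read, a contradiction. ∎

### 5.4. Networks with Gap $2c$

In the second construction, the secret run displays an entire execution. A matching run must challenge one step of it. An unjustified challenge moves the two outputs in opposite directions, each by $c$.

**Proposition 15.** From $\mathcal A$ and $u$ one can construct a cascade of the form (5) such that for every $T$:

- if $\mathrm{Reach}(u,T)$ holds, then $\delta_{D+T}\ge a+2c$;
- otherwise, $\delta_{D+T}\le a$.

*Proof.* Number the moves of each cell by nonnegative integers. Call a move *final* if it sends fast component $\star$, or if it is a move of the tail that appends $\star$.

Add to each memory a status, *free* or *bound*. A move with number $k$ gives rise to the following modes.

| Mode | Expected status | New status | $\varphi(\alpha,\beta)$ |
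|---|---|---|---|
| free | free | free | $B(2k+\alpha)+a+c+c\beta$ |
| bound (non-final moves only) | bound | bound | $B(2k+\alpha)+a+c+c\beta$ |
| challenge | bound | free | $B(2k+\alpha)+c-c\beta$ |

Each mode also has a variant that reports $\alpha=0$. No variant alters $\beta$. Each cell starts with the data of Section 5.2. Its initial state is secret if the status is free, and non-secret if it is bound.

*Suppose $\mathrm{Reach}(u,T)$ holds.* Let the secret run follow, with unmodified free modes, a faithful execution in which the tail appends $\star$. Continue arbitrarily afterwards. Every cell makes a final move before time $D+T$, and passes both tests up to and including its first final move.

Assume that a non-secret run stays at distance less than $a+2c$ through time $D+T$. By (6), all cells use the same moves and report the same values of $\alpha$ in both runs. The messages, and hence the values of $\beta$, are then the same as well.

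Some cell of the non-secret run starts bound. It passes its memory tests through its first final move, and that move has no bound mode. It must therefore use a challenge mode no later than that move. At that step $\beta=1$, so its remainder is $0$, while the secret run has remainder $a+2c$. This is a contradiction.

*Suppose $\mathrm{Reach}(u,T)$ fails.* Take any secret run, and consider its steps before time $D+T$. Call a step of a cell *faulty* if it reports $\alpha=0$ or has $\beta=0$. Let $\tau_i$ be the time of the first faulty step of cell $i$, or $D+T$ if there is none.

We claim that some cell $i$ makes no final move before $\tau_i$. Otherwise, every cell $i$ has a first final move at a time $t_i<\tau_i$. A move of a relay or of the tail is final exactly when it expects fast component $\star$. The link tests of cell $i$ pass through time $t_i$, so $t_i=t_{i-1}+1$ for every cell after the head. By induction along the cascade, the moves of each relay $i$ through time $t_i$ are those it would make if all relays were faithful. The tail thus receives the messages described in Lemma 13 through its first final move. It performs a computation of length at most $T$ that appends $\star$, contrary to assumption. This proves the claim.

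Fix such a cell $i$, and change only its local scenario. Before $\tau_i$, the secret run uses unmodified free modes of non-final moves in this cell. Start the cell bound, and use the corresponding bound modes. The outputs agree. If $\tau_i<D+T$, there are two cases at that time.

- The secret run reports $\alpha=0$. Use the variant of its mode that reports $\alpha=0$. The outputs agree.
- The secret run reports $\alpha=1$. Then it uses a free mode, and $\beta=0$. Use the challenge mode of the same move. The remainders are $a+c$ and $c$, so the outputs differ by $a$.

In both cases the memories agree after this step. From then on, copy the modes of the secret run. No message has changed, so the other cells are unaffected. We have found a non-secret run within distance $a$. ∎

### 5.5. Threshold Results

**Theorem 16.** Fix rationals $c>0$, $0\le a<b$ and $\lambda\in(0,1)$. There is a uniform class with contraction rate $\lambda$ and cross-talk at most $c$ for which the following hold. It consists of cascades of switched affine subsystems from a finite library, with scalar external outputs and dwell time one.

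1. If $b-a\le2c$, then $\mathrm{Op}(a,b)$ is PSPACE-hard and $\mathrm{Op}^{\rm fin}(a,b)$ is coNP-hard.
2. If $b-a\le c$, then $\mathrm{Op}(a,b)$ is EXPSPACE-hard and $\mathrm{Op}^{\rm fin}(a,b)$ is $\Pi_2^p$-hard, even with a single holder.

*Proof.* For item 1, apply Proposition 15 to the machines in items 1 and 2 of Lemma 12. Reachability corresponds to the answer *no*, and PSPACE is closed under complement. For item 2, apply Proposition 14 to the machines in items 3 and 4.

For a fixed machine, $u$ determines only the number of relays and the initial data of the cells. So the reductions take polynomial time and use finitely many different subsystems. The remaining properties were checked in Section 5.2. ∎

Theorems 10 and 16 establish the first two columns of the table in Section 1.2. The lower bounds also hold for rings, since the head may ignore a link from the tail.

For the last column, an instance consists of three switched affine subsystems with rational data: a head, a middle subsystem, and a tail. State and input sets are boxes. Secret and non-secret initial sets are finite unions of boxes, possibly degenerate. Let $\Sigma^{(n)}$ consist of the head, $n\ge1$ copies of the middle subsystem, and the tail, connected as a cascade or as a ring. The instance includes constants $C,\lambda$. It is promised that these networks satisfy conditions 1 and 2 of Definition 4 and have cross-talk at most $c$.

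**Theorem 17.** Fix rationals $c>0$ and $0\le a<b$. For these instances, distinguishing

$$
\sup_n\delta_\infty(\Sigma^{(n)})\le a\qquad\text{from}\qquad\sup_n\delta_\infty(\Sigma^{(n)})\ge b
$$

is decidable if and only if $b-a>2c$. For instances whose middle subsystem is not a holder, it is decidable if and only if $b-a>c$.

*Proof.* The abstractions of Lemma 9 are computable from the data. The number $L_\infty$ does not depend on $n$, so the first algorithm in Theorem 10 applies when $b-a>2c$.

If the middle subsystem is not a holder, the truncated network in the proof of Theorem 10 is the same for all $n>R$. Finitely many computations therefore approximate $\sup_n M_\infty$ to any accuracy. By Theorem 7, this suffices when $b-a>c$.

For the converse statements, use the last part of Lemma 12. When $u$ is blank, all relays are identical, including their initial sets, and the head and tail do not depend on $n$. Proposition 15 gives a reduction from the halting problem for $b-a\le2c$. Proposition 14 gives one for $b-a\le c$ in which the tail is the only holder. ∎

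**Remark 18.** Theorem 16 also limits certificate methods. Fix a rational $\delta\in(a,a+c)$. Consider a sound proof rule for $\delta$-approximate opacity whose certificates have polynomial size and can be checked in polynomial space. It must fail on some of the cascades above with $\delta_\infty\le a$. Otherwise, enumerating certificates would solve $\mathrm{Op}(a,a+c)$ in polynomial space, contradicting the space hierarchy theorem.

## 6. Illustrative Example

Consider the ring of $N\ge3$ scalar subsystems in [1, Section 6]. Each has state set $(0,0.6)$ and switches between

$$
x_i^+=0.05x_i+0.05x_{i-1}+0.1\qquad\text{and}\qquad x_i^+=0.1x_i+0.05x_{i-1}+0.15,
$$

with indices modulo $N$. The holders are subsystems 1 and 2, and only $x_N$ is measured. With a coarse grid chosen for illustration, [1] certifies $0.5$-approximate opacity from the composed abstraction.

Under a fixed local scenario, changing the input signal by at most $r$ changes the state by at most $0.05r/(1-0.1)=r/18$. The cross-talk is therefore at most $0.6/18=1/30$. Subsystem 1 is a holder with constant external output, so $L_\infty=0$. Theorem 7 gives

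$$
\delta_\infty\le1/30\qquad\text{for every }N,
$$

without forming a product.

Following Remark 8, we may also group subsystems $2,\dots,N$ into one block. Its input passes through $N-1$ stages of gain at most $1/18$ before reaching the sensor. Hence

$$
\delta_\infty\le0.6\cdot18^{-(N-1)}.
$$

## 7. Conclusion

For uniform small-gain networks of switched systems, the worst-case complexity of verifying initial-state opacity changes at gaps $c$ and $2c$. Above $2c$, independent local checks suffice. Between the thresholds, local observers suffice, but they must be run jointly. At or below $c$, the problem is EXPSPACE-complete, so the global subset construction on the abstraction of [1] is optimal at the level of complexity classes.

The lower bounds use dwell time one and subsystems with a fixed but possibly large number of modes and coordinates. We have not determined the thresholds for a prescribed dwell time greater than one, or for subsystems with only two modes. The corresponding questions for current-state and infinite-step opacity are also left open.

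## References

[1] S. Liu, A. Swikir, and M. Zamani, "Verification of initial-state opacity for switched systems: A compositional approach," arXiv:2006.16661, 2020.

[2] X. Yin, M. Zamani, and S. Liu, "On approximate opacity of cyber-physical systems," *IEEE Transactions on Automatic Control*, vol. 66, 2021. arXiv:1902.09411.

[3] S. Liu and M. Zamani, "Compositional synthesis of opacity-preserving finite abstractions for interconnected systems," *Automatica*, vol. 131, 2021. arXiv:2004.00131.

[4] S. Tasdighi Kalat, S. Liu, and M. Zamani, "Modular verification of opacity for interconnected control systems via barrier certificates," *IEEE Control Systems Letters*, vol. 6, 2022.

[5] S. Liu, A. Trivedi, X. Yin, and M. Zamani, "Secure-by-construction synthesis of cyber-physical systems," *Annual Reviews in Control*, vol. 53, 2022. arXiv:2202.06677.

[6] T. Masopust and X. Yin, "Complexity of detectability, opacity and A-diagnosability for modular discrete event systems," *Automatica*, vol. 101, 2019. arXiv:1710.02877.

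[7] A. R. Meyer and L. J. Stockmeyer, "The equivalence problem for regular expressions with squaring requires exponential space," in *13th Annual Symposium on Switching and Automata Theory*, 1972.

[8] K. R. Apt and D. C. Kozen, "Limits for automatic verification of finite-state concurrent systems," *Information Processing Letters*, vol. 22, 1986.

[9] M. Milanese and R. Tempo, "Optimal algorithms theory for robust estimation and prediction," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

[10] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[11] B. Courcelle, "The monadic second-order logic of graphs. I. Recognizable sets of finite graphs," *Information and Computation*, vol. 85, 1990.

[12] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM Journal on Computing*, vol. 25, 1996.
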